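\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lab}{\mathbf{Lab}}
\newcommand{\Con}{\mathit{Con}}
\newcommand{\Ex}{\mathit{Ex}}
\newcommand{\prv}{\mathit{prev}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\upd}{\mathit{upd}}
\newcommand{\act}{\mathit{active}}
\newcommand{\ach}{\mathit{active\_child}}
\newcommand{\pred}{\mathit{pred}}
\newcommand{\here}[1]{\langle #1:=\mathbf{here}\rangle}
\newcommand{\Ckt}{\mathcal{C}_{\mathrm{kt}}}
\newcommand{\Cex}{\mathcal{C}_{\mathrm{ex}}}

\begin{document}
\title{Simplifying the Proof of the Knitted-Tree Reduction via Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Faella and Parlato represent executions of tree-manipulating programs as
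\emph{knitted-trees}, and reduce the existence of a knitted-tree with a given
exit status to the unsatisfiability of constrained Horn clauses (CHCs).
We give a simpler proof that the reduction is exact. Their induction on the
interactions between a node and its child is replaced by one replay argument:
two runs are played on the two sides of an edge, and a deadlock between them
would be a cycle in time within one run.
The proof covers every program and all admissible parameters. It applies to
the clauses whose constraints express the knitted-tree construction, with two
amendments without which the printed result is false: the overflow frame can
be pushed, and a root cannot act as a child.
\end{abstract}

\section{Introduction}\label{sec:intro}

An invariant that describes one heap node at a time is convenient for a solver,
but it usually loses information. It can combine nodes taken from unrelated
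executions, and so report errors that no execution exhibits.

Faella and Parlato~\cite{FP25} show how to avoid this loss when the input is a
tree. They record an execution in a {\bf knitted-tree}. Each node holds a
bounded \emph{log} of \emph{frames}, and a list called the \emph{lace} runs
through the frames in chronological order, moving along tree edges. Their main
result is that a CHC system over single logs derives exactly the logs of
knitted-tree prefixes, and therefore detects exactly the exit statuses that
knitted-trees attain~\cite[Theorems~3 and~4]{FP25}.

The difficulty is that a clause may take the logs of a parent and a child from
two different knitted-trees. In~\cite{FP25}, one tree is grafted onto the other,
and the result is validated by induction on the number of interactions across
the new edge. The base case goes back to program executions. The inductive step
has an upward and a downward case, each of which truncates one of the trees and
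later restores the deleted frames.

This paper keeps the graft and validates it by {\bf replay}. We put the frames
of each side in a queue, in their original order, and push the head of a queue
whenever its lace predecessor is in place. This can only fail if the two heads
wait for each other. But whenever a clause applies, both links responsible for
such a deadlock belong to the lace of a single one of the original trees, where
they would form a cycle. The argument treats both directions at once, truncates
nothing, and does not mention the program.

\paragraph{Example.}
Let the log of a node $s$ contain frames $x_1,x_2$ from one run, and let the log
of its neighbor contain $y_1,y_2$ from another. If $y_1$ waits for $x_1$ and
$x_2$ waits for $y_2$, the replay produces $x_1,y_1,y_2,x_2$. It would be stuck
if instead $x_1$ waited for $y_2$ and $y_1$ for $x_2$. However, a link is stored
at both of its ends, so the log of $s$ alone would then testify that
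$x_2<y_1<y_2<x_1<x_2$. No run produces such a log.

\smallskip
We use none of the lemmas of~\cite{FP25}. In particular, we prove the locality
of the construction, which is stated there without proof. We take the
constraints of the clauses to express that construction, as
\cite[Sect.~5]{FP25} specifies. We also correct two slips in the printed
system: its index range omits the overflow frame, and its consistency test
accepts the log of a root as the log of a child.

\smallskip
\noindent{\em Organization of the paper.}
Sections~\ref{sec:prelim} and~\ref{sec:kt} recall the definitions.
Section~\ref{sec:prop} contains the replay argument, and
Section~\ref{sec:chc} derives the two theorems.
Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and
consequences of the proof. The appendix shows that both corrections are needed.

\section{Preliminaries}\label{sec:prelim}

We write $[i,j]$ for $\{i,\dots,j\}$ and $[j]$ for $[1,j]$. A sequence $\sigma$
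has length $|\sigma|$, entries $\sigma^1,\sigma^2,\dots$, and initial segments
$\sigma^{\le a}$ and $\sigma^{<a}$. Its last entry is its \emph{top}, and
$\sigma f$ is $\sigma$ with $f$ appended.

\smallskip
\noindent{\em Trees and moves.}
Nodes of a $k$-ary tree are words over $[k]$, forming a finite prefix-closed
set. The root is $\varepsilon$, and $u.j$ is the $j$th child of $u$. The
\emph{move} from $u$ to $v$ is $-$ if $v=u$, it is ${\downarrow}j$ if $v=u.j$,
and it is ${\uparrow}j$ if $u=v.j$.

\smallskip
\noindent{\em Constrained Horn clauses.}
A CHC is a universally quantified implication
$H\leftarrow C\wedge B_1\wedge\dots\wedge B_l$. Here $C$ is a quantifier-free
formula of a fixed data theory, the $B_i$ are atoms over unknown relations, and
$H$ is such an atom or $\bot$. The clauses with $H\ne\bot$ have a least model,
namely the least relations closed under them~\cite{EK76,JM94}. As bodies are
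monotone, the whole system is unsatisfiable iff the body of a clause with
$H=\bot$ can be satisfied in that model.

\smallskip
\noindent{\em Programs.}
We fix a program $P$ in the language of~\cite{FP25}. It has pointer and data
variables, assignments, tests, loops, jumps, $\mathbf{new}$, $\mathbf{free}$ and
$\mathbf{exit}$. Heap nodes have a data field $\mathit{val}$ and $k\ge1$ pointer
fields. At the start the heap is a tree, the variable $\hat p$ points to its
root, the other pointer variables are nil, and the data variables are arbitrary.

\section{Knitted-Trees: Building a Lace Frame by Frame}\label{sec:kt}

This section restates the construction of~\cite[Sect.~3]{FP25}. Its parameters
are $m\ge0$ and $n\ge2$; for smaller $n$ the type of frames is empty.

\subsubsection{Frames and logs.}
A \emph{frame} consists of:
\begin{itemize}
\item a \emph{node state}: $\act$, $\mathit{val}$, and flags $\ach_j$ for
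$j\in[k+m]$;
\item a \emph{program state}: the program counter, the data variables, and a
nil flag for each pointer variable;
\item an \emph{event}, and a flag $\upd_p$ for each pointer variable $p$;
\item two \emph{links}, $\prv\in\mathit{Dir}\times[2,n]$ and
$\nxt\in\mathit{Dir}\times[2,n+1]$, where
$\mathit{Dir}=\{-,\uparrow\}\cup[k+m]$.
\end{itemize}
A \emph{log} is a nonempty sequence of at most $n+1$ frames. In formulas it is
stored in $n+1$ slots; the unused slots are flagged and their content is
ignored.

Let $\K$ be a tree with a log $\K(u)$ at each node $u$. A \emph{position}
$(u,a)$ is \emph{occupied} if $a\le|\K(u)|$, and \emph{free} otherwise. We
identify an occupied position with its frame. A link $(d,b)$ stored at $u$
\emph{names} the position with index $b$ at $u$, at its parent, or at $u.j$,
according as $d$ is $-$, $\uparrow$, or $j$. Links of first frames are always
disregarded.

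\subsubsection{Initial trees.}
Let $T$ be a $k$-ary input tree, possibly empty. An \emph{initial tree} over $T$
has the nodes $\varepsilon$ and $t.j$, for $t\in T\cup\{\varepsilon\}$ and
$j\in[k+m]$. The first frame of $t$ has $\act$ set iff $t\in T$, in which case
it holds the input value, and has $\ach_j$ set iff $t.j\in T$. As
in~\cite[App.~C.1]{FP25}, leaves also set the flags with $j>k$, to prevent
allocation below them. The remaining fields are arbitrary.

Only the root has a second frame. It repeats the node state, holds an initial
program state, and has the event $\here{\hat p}$ if $T\neq\emptyset$ and the
empty event otherwise. Its $\nxt$ is arbitrary and its $\prv$ is $(-,2)$. Any
log whose second frame has this $\prv$ is called a \emph{root log}.

\subsubsection{The lace.}
The lace begins at $(\varepsilon,2)$ and grows one frame at a time. The node
holding its last frame is the \emph{sender}. The new frame is \emph{pushed} on
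the log of a \emph{receiver}, which is the sender or one of its neighbors. The
two frames are linked both ways, and the new $\nxt$ is arbitrary.

By default, the new frame takes its program state from the sender's top frame
and its node state from the receiver's. On a move ${\uparrow}j$, the flag
$\ach_j$ is instead copied from the sender's $\act$. A non-nil assignment to $p$
is recorded at the target of $p$ by the event $\here p$. The flag $\upd_p$ of
$(v,b)$ is set iff $b>2$ and that event occurs in the lace strictly between
$(v,b-1)$ and $(v,b)$. The statement at the program counter is handled as
follows.
\begin{enumerate}
\item A statement whose outcome is fixed by the program state pushes one frame
at the sender. This includes dereferencing or freeing nil, which has the event
\textsc{err}. An allocation activates the first child $j>k$ whose flag $\ach_j$
is unset; if there is none, it pushes the event \textsc{oom} at the sender.

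\item Any other statement first \emph{rewinds} to the target of a pointer $p$
(of either pointer, for a comparison). A rewind scans the sender's log downward
until it meets $\here p$, a set flag $\upd_p$, or index~$2$. In the first case
the target is found. Otherwise the rewind follows the $\prv$ link of that frame
and resumes the scan at the position named. The lace moves along with it, and
each intermediate frame stores the index reached in an event \textsc{rwd}.

\item At the target, the outcome is computed from the program state and the
target's log. Aliases, needed for comparisons and for $\mathbf{free}$, are read
from the $\mathbf{here}$ events and $\upd$ flags of that log. Assignments to
pointer fields are recorded there as events.

\item Only $p:=q{\to}\mathit{pfield}$ may travel further. If the last assignment
to $\mathit{pfield}$ in the target's log is from a non-nil variable $q'$, a
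second rewind looks for $q'$, and its \textsc{rwd} events also store $q'$. If
there is no assignment, the lace enters the corresponding child, provided this
is an active input node. In the remaining cases $p$ becomes nil.
\end{enumerate}

\subsubsection{Exit statuses and prefixes.}
A lace frame with index $n+1$ has status {\bf O} (overflow). Any other lace
frame has status {\bf C} if its program counter is at $\mathbf{exit}$, {\bf E}
if its event is \textsc{err}, and {\bf M} if its event is \textsc{oom}. Frames
with one of these statuses are \emph{terminal}, and they end the construction.

An \emph{$(m,n)$-knitted-tree} results from applying the construction to the
statements of an execution of $P$. Its \emph{exit status} is that of its last
frame, if terminal. A \emph{prefix} is a knitted-tree with its lace cut after
some frame, whose $\nxt$ link becomes arbitrary. A log is \emph{reachable} if it
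occurs in some prefix.

\section{Properties of Prefixes}\label{sec:prop}

\noindent{\bf Steps.}
The first lemma is the only place where we inspect the rules above. Throughout,
$\alpha$ is the sender's log, $\beta$ is the receiver's, and $\delta$ is the
move from the sender to the receiver.

\begin{lemma}\label{lem:steps}
There are quantifier-free formulas $\Psi_\delta(\alpha,\beta,f)$ such that the
prefixes are exactly the trees obtained from initial trees by finitely many
\emph{steps}. A step extends the lace by appending to the receiver's log a frame
$f$ with $\Psi_\delta(\alpha,\beta,f)$, and changes nothing else. Moreover,
$\Psi_-$ implies $\alpha=\beta$, and every $\Psi_\delta$ implies
\begin{equation}\tag{L}\label{eq:L}
\begin{aligned}
&\alpha^{|\alpha|}.\nxt \text{ names index } |\beta|+1 \text{ at the receiver, and}\\
&f.\prv \text{ names index } |\alpha| \text{ at the sender.}
\end{aligned}
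\end{equation}
\end{lemma}
\begin{proof}
The last $\nxt$ link of a lace is arbitrary, so instead of overwriting it we can
require it to be correct already. This gives~\eqref{eq:L}. It remains to see
that the move and the permitted frames can be computed from $\alpha$ and
$\beta$.

The top of $\alpha$ and its index tell whether the lace has ended. That frame
also gives the current statement and, through its \textsc{rwd} event if it has
one, the state of an unfinished rewind. Rule~1 reads only this frame. One hop of
a rewind scans $\alpha$, which yields the move, and then scans $\beta$. Rules~3
and~4 read the target's log, which is $\alpha$ or $\beta$; its first frame tells
which children are input nodes. The defaults come from the two top frames.

This leaves $f.\upd_p$, which is false if $\delta=-$ or $|\beta|=1$. Otherwise
the lace is returning to the receiver. In a tree it must return by the edge
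through which it left, so the top of $\beta$ has a $\nxt$ link to some index $a$
of the sender. The frames since then are $\alpha^a,\dots,\alpha^{|\alpha|}$ and
those between them. Thus $f.\upd_p$ holds iff some $\alpha^c$ with $c\ge a$ has
the event $\here p$, or some $\alpha^c$ with $c>a$ has $\upd_p$ set.

All these scans have bounded length, so they unfold into quantifier-free
formulas.\qed
\end{proof}

Fix any formulas with the properties in Lemma~\ref{lem:steps}. Let $x=(u,a)$
and $y=(v,b)$ be positions of a tree of logs $\K$, with $a,b\ge2$, and let
$\delta$ be the move from $u$ to $v$. We say that $x$ \emph{justifies} $y$ if
both are occupied and
\[
\Psi_\delta\big(\K(u)^{\le a},\,\K(v)^{<b},\,\K(v)^b\big).
\]
Steps only append frames, so every prefix has the following properties.
\begin{description}
\item[(P1)] The lace consists of all frames with index at least $2$, and it
visits each log in order of index.
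\item[(P2)] The $\prv$ link of each pushed frame names its lace predecessor,
which justifies it. The $\nxt$ link of each lace frame but the last names its
successor.
\end{description}
It follows that we never need to check where the lace ends.

\begin{lemma}[Push]\label{lem:push}
Let $(u,a)$ be occupied in a prefix $\K$, let $\delta$ be the move from $u$ to a
node $v$, and assume $\Psi_\delta(\K(u)^{\le a},\K(v),f)$. Then appending $f$ to
$\K(v)$ yields a prefix.
\end{lemma}
\begin{proof}
By~\eqref{eq:L}, $a\ge2$ and the $\nxt$ link of $(u,a)$ names a free position.
By (P1) and (P2), $(u,a)$ is the last frame of the lace and the top of its log.
Hence appending $f$ is a step.\qed
\end{proof}

\noindent{\bf Replay.}
For $\delta\in\{{\downarrow}j,{\uparrow}j\}$, place $\alpha$ and $\beta$ on two
nodes related by $\delta$. Call the parent's log $\sigma$ and the child's log
$\tau$. The predicate $\Con_\delta(\alpha,\beta)$ is the conjunction of:
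\begin{description}
\item[(C1)] $\tau$ is not a root log; $\sigma$ is a root log or
$\sigma^1.\act$ holds; $\sigma^1.\ach_j=\tau^1.\act$; and $\tau^1.\act$ implies
both $\sigma^1.\act$ and $j\le k$.
\item[(C2)] If the $\prv$ link of a frame $y$ of either log names a position $x$
at the other node, then $x$ justifies $y$.
\item[(C3)] If the $\nxt$ link of a frame $x$ of either log, with index at most
$n$, names an occupied position $y$ at the other node, then $x$ justifies $y$.
\end{description}
This is the predicate $\mathit{consistent\_child}$ of~\cite[App.~C.4]{FP25},
with the first condition of (C1) added. We let $\Con_-$ be true.

\begin{lemma}[Replay]\label{lem:replay}
If $\alpha$ and $\beta$ are reachable, and $\Con_\delta(\alpha,\beta)$ and
$\Psi_\delta(\alpha,\beta,f)$ hold, then $\beta f$ is reachable.
\end{lemma}
\begin{proof}
For $\delta=-$ this is Lemma~\ref{lem:push}. Otherwise, let $\alpha=\A(s)$ and
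$\beta=\B(r)$ for prefixes $\A$ and $\B$.

\smallskip
\noindent\emph{Graft.}
Replace the $j$th subtree of the node carrying $\sigma$ by the subtree of the
node carrying $\tau$, and call the result $\G$. By (C1), the old subtree exists,
the new one is a proper subtree of its prefix, and their roots are either both
input nodes or both leaves. So deleting the pushed frames from $\G$ leaves an
initial tree $\G_0$.

We keep the names $s$ and $r$ in $\G$. The edge between them separates a side
copied from $\A$ from a side copied from $\B$. Every pushed frame $y$ of $\G$ is
justified by the position $\pred(y)$ named by its $\prv$ link. This follows from
(P2) if the link stays on one side, and from (C2) if it crosses the edge.

\smallskip
\noindent\emph{Replay.}
Queue the pushed frames of each side in the order of their original lace.
Starting from $\G_0$, move the head $y$ of a queue to its position whenever
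$\pred(y)$ is already in place. By (P1), that position is the first free one at
its node. Since $\pred(y)$ justifies $y$, Lemma~\ref{lem:push} shows that the
tree remains a prefix. If both queues are emptied, then $\G$ is a prefix, and a
last use of Lemma~\ref{lem:push} appends $f$ to $\beta$.

\smallskip
\noindent\emph{No deadlock.}
Suppose that the replay stops earlier. A head never waits for a frame of its own
side, because that frame would precede it in the same lace. So a remaining head
waits, across the edge, for a frame in the other queue, and the head of that
queue does likewise. The two heads are therefore $(s,a)$ and $(r,b)$, with
\[
\pred(s,a)=(r,b'),\qquad \pred(r,b)=(s,a'),\qquad b\le b',\qquad a\le a'.
\]
By~\eqref{eq:L}, $\alpha^{a'}.\nxt$ names index $b\le|\beta|$ at $r$, whereas
the $\nxt$ link of the top of $\alpha$ names index $|\beta|+1$. Hence
$a'<|\alpha|$, and $(s,a')$ is not last in the lace of $\A$. So (P2) applies in
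$\A$ to both links $\alpha^{a'}.\nxt$ and $\alpha^a.\prv$. They lead to the same
neighbor $r'$ of $s$, and in the lace order of $\A$ we obtain
\[
(s,a')<(r',b)\le(r',b')<(s,a)\le(s,a'),
\]
a contradiction.\qed
\end{proof}

\section{Characterizing Reachable Logs with CHCs}\label{sec:chc}

Let $\mathit{Init}(\sigma)$ say that $\sigma$ occurs in an initial tree. This is
a quantifier-free condition on at most two frames. The system $\Ckt(P,m,n)$
consists of the clauses
\begin{align}
\Lab(\sigma)&\leftarrow \mathit{Init}(\sigma),\label{eq:init}\\
\Lab(\beta f)&\leftarrow \Lab(\alpha)\wedge\Lab(\beta)\wedge
 \Con_\delta(\alpha,\beta)\wedge\Psi_\delta(\alpha,\beta,f),\label{eq:step}
\end{align}
for every move $\delta$ and every length $|\beta f|\in[2,n+1]$.

In~\cite[Fig.~3]{FP25}, clause~\eqref{eq:init} is split into (I) and (II), and
clause~\eqref{eq:step} appears as (III), (IV) and (V), for
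$\delta=-$, ${\uparrow}j$ and ${\downarrow}j$. Our two amendments are the length
$n+1$ and the first condition of (C1). As specified in~\cite[Sect.~5]{FP25},
$\mathit{Init}$ and $\Psi_\delta$ express the construction of knitted-trees. The
explicit formulas in~\cite[App.~C]{FP25} depart from that construction in some
details, for instance by spending an extra frame at the end of a rewind, and we
do not certify those formulas.

\begin{theorem}\label{thm:lab}
For every program $P$, $m\ge0$ and $n\ge2$, the least model of the amended
system $\Ckt(P,m,n)$ consists exactly of the logs that occur in prefixes of
$(m,n)$-knitted-trees of $P$.
\end{theorem}
\begin{proof}
The reachable logs satisfy~\eqref{eq:init}, and by Lemma~\ref{lem:replay} they
are closed under~\eqref{eq:step}. So they include the least model.

Conversely, the logs of an initial tree are derived by~\eqref{eq:init}. Consider
a step, with $\Psi_\delta(\alpha,\beta,f)$, from a prefix whose logs have all
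been derived. We check $\Con_\delta(\alpha,\beta)$ for $\delta\ne-$. Condition
(C1) holds by the definition of initial trees, and because a non-root node
receives its second frame from a neighbor. Condition (C2) is part of (P2). So is
(C3), since by~\eqref{eq:L} the last frame of the lace points to a free
position. Hence~\eqref{eq:step} derives $\beta f$, the only new log. By
Lemma~\ref{lem:steps}, all reachable logs are derived.\qed
\end{proof}

\subsubsection{The Exit Status Problem.}
An instance is a tuple $\mathcal I=(P,m,n,\Ex)$, with $P,m,n$ as above and
$\Ex\subseteq\{\mathbf C,\mathbf E,\mathbf O,\mathbf M\}$. It is \emph{positive}
if some $(m,n)$-knitted-tree of $P$ has its exit status in $\Ex$. The system
$\Cex(\mathcal I)$ adds to $\Ckt(P,m,n)$ the clause
\[
\bot\leftarrow\Lab(\sigma)\wedge
\text{``$\sigma$ contains a terminal frame with status in $\Ex$''}.
\]

\begin{theorem}\label{thm:exit}
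An instance $\mathcal I$ is positive iff the amended system $\Cex(\mathcal I)$
is unsatisfiable.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lab}, the system is unsatisfiable iff some prefix contains a
terminal frame with status in $\Ex$, that is, iff some knitted-tree does. Such a
frame ends the lace, so its status is the exit status of that knitted-tree.\qed
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Faella and Parlato~\cite{FP25}, which contains the
only earlier proof known to us. Knitted-trees, the clauses, both theorems and
the use of a graft are theirs. So is the recurrence for $\upd_p$ in
Lemma~\ref{lem:steps}, which appears in their Appendix~C.4. The converse
direction of Theorem~\ref{thm:lab} and the deduction of Theorem~\ref{thm:exit}
are routine, and follow their arguments. Our contribution is the proof of
Lemma~\ref{lem:replay}, which takes the place of their compositionality lemma.
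That lemma concerns any two consistent logs. The clauses need only the case in
which one log is about to send a frame to the other. In that case the sender's
run already orders all the crossings of the edge, so no induction on them is
required.

Splicing two computations that agree at a boundary is the crossing-sequence
method; see Hennie~\cite{Hen65}. Reducing global deadlock to a conflict between
two neighbors is a familiar idea for networks of processes; see Brookes and
Roscoe~\cite{BR91}. The replay argument combines these two ideas, but needs no
result from either paper. In database theory, Beeri et al.~\cite{BFMY83} relate
acyclicity to the passage from pairwise to global consistency.

Esen, R\"ummer and Weber~\cite{ERW25} give another sound and complete encoding
of heaps by uninterpreted predicates. They keep executions apart by making the
program input an argument of the predicate. The predicate $\Lab$ does mix
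executions, and Lemma~\ref{lem:replay} shows that each mixture is a run on a
grafted input.

\section{Conclusions}\label{sec:concl}

The knitted-tree reduction, once amended, is exact because a deadlock across one
edge would be visible in the sender's log. The proof has two further
consequences.

\smallskip
\noindent{\underline{\em Smaller Constraints}.}
Lemma~\ref{lem:replay} does not use (C3). Both theorems therefore remain true
when this condition is deleted from the clauses.

\smallskip
\noindent{\underline{\em Other Encodings}.}
Theorem~\ref{thm:lab} holds for arbitrary formulas $\Psi_\delta$, even
nondeterministic ones, provided that they imply~\eqref{eq:L}, that $\Psi_-$
implies $\alpha=\beta$, and that prefixes are defined by their steps. Changing
the encoding of a statement within these limits needs no new composition
argument. Whether an encoding is faithful to the concrete semantics of programs
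is a separate question. It is the subject of~\cite[Theorems~1 and~2]{FP25},
which we neither use nor reprove.

\appendix

\section{Necessity of the Two Amendments}

Each example below refutes both theorems for the system as printed
in~\cite{FP25}. Neither example is used in our proofs.

\subsubsection{The overflow frame.}
In~\cite[Fig.~3]{FP25}, the index of a pushed frame ranges over $[2,n]$, so no
log of length $n+1$ is derived. Take a program consisting of $n$ statements
$\mathbf{skip}$ followed by $\mathbf{exit}$. It overflows the log of the root,
yet the printed system for $\Ex=\{\mathbf O\}$ is satisfiable.

\subsubsection{A root used as a child.}
Let $k=1$, $m=0$ and $n=5$, and consider the program
\[
q:=\hat p{\to}\mathit{tail};\quad
\mathbf{if}\ \hat p=q\ \mathbf{then}\ \mathbf{new}\ q\
\mathbf{else}\ \mathbf{skip}\ \mathbf{fi};\quad \mathbf{exit}.
\]
The test never succeeds, so no knitted-tree has status {\bf M}.

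Let $\sigma$ be an initial root log for a list of two elements, with
$\sigma^2.\nxt=(1,3)$. Use $\sigma$ both as the parent's log and as the child's.
The premises of (C2) and (C3) are never met, and (C1) holds except for its first
condition, which the printed predicate lacks. The printed clause (V) then
derives a log $\sigma f$ in which $f$ has the event $\here q$, no $\upd$ flag
set, and $\prv=(\uparrow,2)$. This log is unreachable, since it is a root log
that was entered from a parent.

According to $\sigma f$, both $\hat p$ and $q$ point to the current node. Two
internal steps now pass the test and push \textsc{oom}. So the printed system
for $\Ex=\{\mathbf M\}$ is unsatisfiable, although the instance is negative.

\end{document}
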